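# Justifying a Practical Policy Is Harder than Learning It: Minimax Regret with Implementation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who pays for each term of a targeting policy may want assurance that no cheaper policy would serve her better. We determine what that assurance costs in a balanced randomized experiment with $n$ units and bounded outcomes, when the optimal policy has at most $K$ terms and each term costs at most $1/(32K)$. Let $L$ be the usual logarithmic factor for variable selection. For linear rules and for trees, minimax regret has order $\min\{1,\sqrt{KL/n}\}$. If the output must, with fixed confidence, be at least as good as every smaller policy net of costs, the order becomes $\min\{1,\sqrt{K^3L/n}\}$. For linear rules, the power $K^3$ persists when rivals may only use a proper subset of the chosen variables. It falls to $K^2$, up to a logarithm, when rivals may only delete terms and the confidence level is at least $7/8$.

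Keywords: *Statistical decisions, Minimax lower bounds, Policy design, Interpretability, Data minimization*

## 1 Introduction

We study whether a treatment policy learned from an experiment can be guaranteed to be worth its implementation costs. The question comes from Zhou, Gechter, and Samii (2022, henceforth ZGS), who put measurement and complexity costs on the same scale as welfare and let the data determine the size of the policy. Their regret bound has the order familiar from learning without costs. They explain their criterion by the principle that an extra rule should be adopted only when its benefit exceeds its cost. They also calibrate the cost of complexity by assuming that the government's chosen rule was at least as good as a simpler one.

A regret bound does not imply that the learned policy has these properties in the population. A nearly optimal policy can be inferior to a shorter one, or can collect a variable that the planner would be better off without. This matters when the policy must be defended in public. Rudin (2019) proposes that, for certain high-stakes decisions, an opaque model should not be used if an interpretable one performs equally well. The legal principle of data minimization asks something similar of each variable collected (Biega et al., 2020).

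We show that the bound of ZGS cannot be strengthened to include such a guarantee, and we find the best bound that can. Consider a balanced experiment with bounded outcomes. Suppose the optimal policy has at most $K$ terms, each costing at most $1/(32K)$. The table gives the order of the sample size needed for a small worst-case regret $\epsilon$, at a fixed confidence level of at least $7/8$ and with logarithms omitted.

| The output must be at least as good as | Policies | Sample size |
|---|---|---|
| (no requirement) | linear rules, trees | $K/\epsilon^2$ |
| itself with any terms deleted | linear rules | $K^2/\epsilon^2$ |
| every rule on a proper subset of its variables | linear rules | $K^3/\epsilon^2$ |
| every smaller policy | linear rules, trees | $K^3/\epsilon^2$ |

The first row is classical. Our bounds for the last two rows match up to constants, including the logarithms. In the second row the regret bounds differ by a factor of order at most $\sqrt{\log(2K)}$.

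Our results belong first to the literature on statistical treatment choice. Kitagawa and Tetenov (2018) establish the minimax rate $\sqrt{V/n}$ for classes of VC dimension $V$. Athey and Wager (2021) extend it to observational data, and Mbakop and Tabord-Meehan (2021) attain it adaptively. Our lower bound exceeds this rate by a factor of $K$. It builds on the standard construction with independent random signs (Devroye and Lugosi, 1995). We add a long sequence of small, known gains that a planner seeking the guarantee cannot fully collect.

The closest work adds inferential guarantees to policy choice. Chernozhukov, Lee, Rosen, and Sun (2025) certify a welfare level for the selected policy. Bastani, Bastani, and Chen (2026) show that finding an improvement over constant policies can be easier than finding the optimum. In our problem the benchmark is a whole class of policies, and it grows with the policy selected. The literature on data minimization (Biega et al., 2020; Ganesh et al., 2024) formalizes the aim of collecting only useful variables. To our knowledge, the minimax regret under the guarantees studied here has not been determined before.

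Section 2 gives the setting and section 3 defines the guarantees. Section 4 presents two algorithms, and section 5 states the bounds. Section 6 relates them to the PROGRESA application of ZGS. All proofs are in the appendix.

## 2 Setting

We observe independent copies $(X_i,D_i,Y_i)$, $i=1,\dots,n$, of covariates $X\in\mathbb R^p$, a treatment $D\in\{0,1\}$, and an outcome $Y=Y(D)$. The population $P$ is the law of $(X,Y(0),Y(1))$.

**Assumption 1** *(Balanced experiment) The treatment is a fair coin independent of $(X,Y(0),Y(1))$, and both potential outcomes lie in $[0,1]$.*

The score $\Gamma=(2D-1)(2Y-1)$ lies in $[-1,1]$ and has conditional mean $\tau(X)=E[Y(1)-Y(0)\mid X]$. A policy $\pi:\mathbb R^p\to\{0,1\}$ has welfare $W(\pi)=E[\Gamma\pi(X)]$, with sample analogue $W_n(\pi)$. We work with either of the two families used by ZGS. Each policy comes with a description, whose size we write $|\pi|$.

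**Example 2.1** *Linear rules:* $\pi(x)=\mathbb 1\{\beta'x>t\}$. The size is the number of nonzero entries of $\beta$.

**Example 2.2** *Trees:* binary trees with splits of the form $x_j\le s$ and an action at each leaf. The size is the number of splits.

Given a known price $\lambda\ge0$, the planner's utility and its sample analogue are

$$U(\pi)=W(\pi)-\lambda|\pi|,\qquad U_n(\pi)=W_n(\pi)-\lambda|\pi|.$$

For linear rules, $\lambda$ can include a common measurement cost per variable. For trees we hold the measurement plan fixed, as ZGS do in their theory.

Let $\Pi_k=\{\pi:|\pi|\le k\}$, and let $U^*$ be the supremum of $U$ over the whole family. Let $\mathcal P_K$ contain the populations for which $\sup_{\Pi_K}U=U^*$. A *procedure* maps the sample, possibly with randomization, to a policy $\hat\pi$ of any size in the family. Its regret is $U^*-E[U(\hat\pi)]$.

**Assumption 2** *$K\ge1$ and $\lambda\le 1/(32K)$. For linear rules, also $K\le p$.*

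Some such restriction on $\lambda$ is needed, because a policy larger than $1/\lambda$ is worse than treating nobody. We put $L=\log(ep/K)$ for linear rules and $L=\log(ep)$ for trees. In both families $\Pi_K$ has VC dimension $O(KL)$.

## 3 Justifying a Policy's Implementation Costs

A *standard* assigns to each policy $\pi$ a set of simpler rivals. We consider three standards.

- **Deletion** (linear rules). A rival sets one or more nonzero coefficients of $\pi$ to zero, keeping the other coefficients and the cutoff.
- **Refit** (linear rules). A rival is any linear rule whose variables form a proper subset of those of $\pi$.
- **Size-$r$** (either family, integer $r\ge1$). A rival is any policy in the family of size at most $|\pi|-r$.

Every deletion rival is a refit rival, and every refit rival is a size-1 rival.

**Definition 1** *A policy $\pi$ is justified with tolerance $\eta\ge0$ if $U(\pi')\le U(\pi)+\eta$ for every rival $\pi'$. A procedure is $(\alpha,\eta)$-valid if, under every $P\in\mathcal P_K$, its output is so justified with probability at least $1-\alpha$.*

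The tolerance is zero unless we say otherwise. Treating nobody has no rivals and has regret at most one, so valid procedures exist.

We write $R_{\rm del}$, $R_{\rm refit}$, and $R_{\rm size}(r)$ for the minimax regret over $\mathcal P_K$ among $(\alpha,0)$-valid procedures. We write $R_{\rm none}$ for the minimax regret among all procedures.

## 4 Algorithms

The first algorithm is penalized welfare maximization with a different penalty. Let $V_k$ be the nondecreasing bound on the VC dimension of $\Pi_k$ given in the appendix, and let $C_0$ be the constant in inequality (1) there. Define

$$\rho_k=C_0\sqrt{\frac{V_k}{n}}+\sqrt{\frac{2\log(2^{k+1}/\alpha)}{n}}.$$

The usual penalty has the order of $\rho_k$. To dominate the rivals, we make the *increments* of the penalty that large.

**Algorithm 1: Cumulative penalization**

1. Set $\mathrm{pen}(k)=2(\rho_k+\rho_{k-r}+\rho_{k-2r}+\cdots)$, summing over nonnegative indices.
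2. Return a maximizer of $U_n(\pi)-\mathrm{pen}(|\pi|)$.

For the two weaker standards we take $n\ge2$ and split the sample. The *pilot rule* $\tilde\pi$ maximizes sample utility over $\Pi_K$ on the first $\lceil n/2\rceil$ observations. Let $\tilde S$ be its set of variables, and let $U_m$ be sample utility on the other $m=\lfloor n/2\rfloor$ observations. For the refit standard, we run Algorithm 1 with $r=1$ on these $m$ observations, using only the variables in $\tilde S$.

For the deletion standard, let $\tilde\pi_S$ be the pilot rule with all terms outside $S$ deleted. A uniform error bound over these rules would cost $\sqrt{K/n}$ per term. Randomizing avoids that cost.

**Algorithm 2: Randomized deletion**

1. Set $\ell=\log(2K/\alpha)$ and $\gamma=\sqrt{2m\ell}$.
2. Draw $S\subseteq\tilde S$ with probability proportional to $\exp\{\gamma U_m(\tilde\pi_S)-2\ell|S|\}$, and return $\tilde\pi_S$.

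The draw is an exponential mechanism (McSherry and Talwar, 2007). Our analysis compares it with its population counterpart, an idea from localized PAC-Bayesian bounds (Catoni, 2007). We make no claim of computational efficiency for either algorithm.

## 5 Theory

Assumption 1 is maintained throughout. We begin with the lower bounds, which carry over to any larger model that contains balanced experiments.

**Theorem 5.1** *Suppose assumption 2 holds, $\alpha\in(0,1)$, and $1\le r\le K$. There is $c>0$, depending only on $\alpha$, for which the following bounds on maximum regret over $\mathcal P_K$ hold.*

*(a) In either family, every procedure has maximum regret at least $\frac1{32}\min\{1,\sqrt{KL/n}\}$.*

*(b) In either family, let $\eta\le c\min\{r/K,\sqrt{KL/n}\}$. Every $(\alpha,\eta)$-valid procedure for the size-$r$ standard has maximum regret at least*

$$c\,\min\left\{1,\ \frac Kr\sqrt{\frac{KL}{n}}\right\}.$$

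*(c) For linear rules, statement (b) holds for the refit standard with $r$ and $L$ both replaced by $1$.*

Proof: see appendix A.1.

Part (a) is the classical bound with prices included. The idea behind (b), for $r=1$, is as follows. Each of $K$ terms brings a known net gain $\Delta$, and each can be tuned in a way that the sample does not reveal. A learned policy of nearly full size loses about $\sqrt{KL/n}$ through mistuning. If $\Delta$ is a small multiple of this loss, a correctly tuned policy with one term fewer is better.

Dropping a term does not help the learner, since the same comparison then applies to the shorter policy. A valid procedure must give up a constant fraction of the terms, at a cost of order $K\Delta$.

Deletion rivals cannot be retuned, so that standard needs a different construction.

**Theorem 5.2** *Consider linear rules, suppose assumption 2 holds, and let $0<\alpha\le1/8$. Put*

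$$\Delta=\frac1{32}\min\left\{\frac1K,\sqrt{\frac{\log(1/\alpha)}n}\right\}.$$

*Every $(\alpha,\Delta)$-valid procedure for the deletion standard has maximum regret over $\mathcal P_K$ at least $K\Delta/5$.*

Proof: see appendix A.2.

Here only one number is unknown, the treatment effect in one large group. We arrange that every profitable linear rule has a cheap deletion that reverses this group's assignment.

**Theorem 5.3** *Let $\lambda\ge0$ and $\alpha\in(0,1)$. Under every population, each procedure below returns a justified policy with probability at least $1-\alpha$. In (b) and (c), $n\ge2$ and $1\le K\le p$.*

*(a) For the size-$r$ standard, Algorithm 1 has regret at most*

$$\inf_{k}\Big\{U^*-\sup_{\Pi_k}U+\mathrm{pen}(k)\Big\}+\frac2{\sqrt n}.$$

*(b) For the refit standard, the two-stage procedure of section 4 has regret at most $C_\alpha(\sqrt{KL}+K^{3/2})/\sqrt n$ on $\mathcal P_K$, where $C_\alpha$ depends only on $\alpha$.*

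*(c) For the deletion standard, Algorithm 2 has regret at most $C(\sqrt{KL}+K\sqrt{\log(2K/\alpha)})/\sqrt n$ on $\mathcal P_K$, where $C$ is universal.*

Proof: see appendix A.3.

Combining the three theorems gives the minimax rates. The corollaries are proved in appendix A.4.

**Corollary 1** *Under assumption 2, for $1\le r\le K$ and up to constants depending only on $\alpha\in(0,1)$,*

$$R_{\rm none}\asymp\min\left\{1,\sqrt{\frac{KL}n}\right\},\qquad R_{\rm size}(r)\asymp\min\left\{1,\frac Kr\sqrt{\frac{KL}n}\right\}$$

*in both families. For linear rules,*

$$R_{\rm refit}\asymp\min\left\{1,\frac{\sqrt{KL}+K^{3/2}}{\sqrt n}\right\}.$$

*For linear rules and $\alpha\le1/8$, up to universal constants,*

$$\min\left\{1,\frac{\sqrt{KL}+K\sqrt{\log(1/\alpha)}}{\sqrt n}\right\}\lesssim R_{\rm del}\lesssim\min\left\{1,\frac{\sqrt{KL}+K\sqrt{\log(2K/\alpha)}}{\sqrt n}\right\}.$$

*The last two bounds match when also $\alpha\le1/K$.*

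On $\mathcal P_K$, Theorem 5.1 and Corollary 1 of ZGS give regret of order $\sqrt{KL/n}$. In the worst case, a procedure with that performance almost never returns a justified policy.

**Corollary 2** *Under assumption 2, let $K\to\infty$ and $KL/n\to0$. If a sequence of procedures has maximum regret $O(\sqrt{KL/n})$ over $\mathcal P_K$, then*

$$\sup_{P\in\mathcal P_K}\Pr\big(U(\pi')>U(\hat\pi)\text{ for some }\pi'\text{ with }|\pi'|<|\hat\pi|\big)\to1.$$

The planner can recover the usual rate in two ways. She can take $r$ proportional to $K$, so that only substantially smaller policies count as rivals. Or she can accept the tolerance $2\rho_K$, at which maximizing $U_n$ over $\Pi_K$ is valid by inequality (2) in the appendix. The second remedy takes effect abruptly. When $n\ge K^3L$, raising the tolerance from a small to a large multiple of $\sqrt{KL/n}$ lowers minimax regret under the size-1 standard by a factor of order $K$.

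Finally, we remove the cap on size, in keeping with ZGS's view of complexity as endogenous.

**Corollary 3** *Consider trees and fix $\alpha\in(0,1)$. Define validity and minimax regret over the stated class of populations.*

*(a) Let $0<\lambda\le1/32$ and allow all populations. Minimax regret has order $\min\{1,\sqrt{L/(\lambda n)}\}$ with no standard, and $\min\{1,\sqrt{L/(\lambda^3n)}\}$ under the size-1 standard.*

*(b) Let $\lambda=0$, and fix $p$ and $\nu>0$. Allow the populations with $U^*-\sup_{\Pi_k}U\le k^{-\nu}$ for all $k\ge1$. As $n\to\infty$, minimax regret has order $n^{-\nu/(2\nu+1)}$ with no standard, and $n^{-\nu/(2\nu+3)}$ under the size-1 standard.*

## 6 Application

Table 1 of ZGS illustrates the margins involved. What follows is arithmetic on their reported values. Our theorems do not apply directly to their village-randomized data.

Their preferred tree has a complexity cost of 7.452 pesos at 0.324 pesos per split, which corresponds to 23 splits. Its welfare is 550.298 pesos, against 492.376 for treating everyone. After all costs, it leads that policy by about 26.8 pesos.

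Suppose these are population values, the tree is the best of its size, and the best attainable welfare is concave in the number of splits. Under the same measurement plan, its lead over the best tree with $r$ fewer splits is then at most

$$r\left(\frac{550.298-492.376}{23}-0.324\right)<2.2\,r\ \text{ pesos}.$$

Showing that targeting pays requires one comparison with a margin of 26.8 pesos. Showing that all 23 splits are needed requires a comparison with every 22-split tree, with a margin below 2.2 pesos.

## 7 Conclusion

Charging for complexity leaves the order of worst-case regret unchanged in the price range we study. Guaranteeing that the charge was worth paying can multiply that regret by the size of the policy. The multiplier depends on which simpler policies count as rivals, so a claim that every term is needed should say which comparison is meant.

Several questions remain open. At a fixed confidence level, our deletion bounds differ by up to a factor of order $\sqrt{\log(2K)}$. We have not treated pruning, the analogue of deletion for trees. Our upper bounds do not cover estimated propensity scores.

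## A Appendix

### Technical Preliminaries

**Uniform deviations.** If $\Pi$ has VC dimension at most $V\ge1$ and $|\Gamma|\le1$, then for a universal constant $C_0$,

$$E\sup_{\pi\in\Pi}|W_n(\pi)-W(\pi)|\le C_0\sqrt{V/n}\tag{1}$$

(Kitagawa and Tetenov, 2018, Lemmas A.1 and A.4). Consequently, a maximizer of $U_n$ over $\Pi_k$ has expected utility at least $\sup_{\Pi_k}U-C_0\sqrt{V_k/n}$.

We may take $V_0=1$. For $k\ge1$ and a universal $C\ge1$, we may take $V_k=Ck\log(ep/k)$ for linear rules and $V_k=Ck\log(ep)$ for trees. To verify this, suppose $v>k$ points are shattered.

For linear rules, Sauer's lemma gives $2^v\le\binom pk(ev/(k+1))^{k+1}$.

For trees, pad each tree to exactly $k$ splits. Its labeling of the points is determined by its shape, its splitting variables, its leaf actions, and the number of points in each leaf. This is because, at any node, the variable and the number of points sent left determine which points are sent left. Hence $2^v\le4^kp^k2^{k+1}\binom{v+k}k$. Taking logarithms gives both claims.

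Define $Z=\sup_k\big(\sup_{\Pi_k}|W_n-W|-\rho_k\big)_+$. One observation changes each inner supremum by at most $2/n$. By (1), the bounded differences inequality, and a union bound,

$$\Pr(Z>x)\le\sum_{k\ge0}\alpha2^{-k-1}e^{-nx^2/2}=\alpha e^{-nx^2/2}\qquad(x\ge0).\tag{2}$$

Thus $\Pr(Z>0)\le\alpha$ and $EZ\le2/\sqrt n$.

**Populations for the lower bounds.** In each construction $X$ has finite support. Given $X=x$, we let $Y(1)$ be Bernoulli with mean $(1+\tau(x))/2$ and set $Y(0)=1-Y(1)$. Then $\Gamma=2Y(1)-1$, so an observation is equivalent to $(X,\Gamma)$ and an independent coin.

We call $w(x)=\Pr(X=x)\tau(x)$ the *weight* of $x$, so that $W(\pi)=\sum_xw(x)\pi(x)$. All masses and weights below satisfy $|\tau|\le1/2$.

### A.1 Proof for theorem 5.1

**Step 1: the populations.** Fix $0<\delta\le1/2$ and $0\le\Delta\le1/(32K)$, and put $g=\lambda+\Delta\le1/(16K)$. Let $b=1+\lfloor\log_2(p/K)\rfloor$ for linear rules and $b=1+\lfloor\log_2p\rfloor$ for trees. Then $N=Kb\ge KL/2$.

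There are $K$ modules. Module $i$ contains $b$ *uncertain points* $u_{i1},\dots,u_{ib}$, each of mass $1/(2N)$. For $\theta\in\{-1,1\}^N$, the population $P_\theta$ has $\tau(u_{ij})=\delta\theta_{ij}$. The remaining mass of $1/2$ is split equally among *known points*, whose weights do not depend on $\theta$.

Let $P_0$ be the population with zero effects at the uncertain points, and let $W_0$ and $U_0$ be its welfare and utility. Let $M_\theta(\pi)$ count the *mistakes* of $\pi$, meaning the pairs $(i,j)$ with $\pi(u_{ij})\ne\mathbb 1\{\theta_{ij}=1\}$. With $h=\delta/(2N)$,

$$U_\theta(\pi)=U_0(\pi)-hM_\theta(\pi)+h\,\#\{(i,j):\theta_{ij}=1\}.\tag{3}$$

We now place the points and assign to each policy a set $S(\pi)\subseteq\{1,\dots,K\}$ so that two properties hold.

- **(i)** $|S(\pi)|\le|\pi|$ and $W_0(\pi)\le g|S(\pi)|$. Hence $U_0(\pi)\le\Delta|S(\pi)|$.
- **(ii)** Let $T$ be any set of modules for linear rules, or any initial segment of modules for trees. For every $\theta$ there is a policy $\pi_{T,\theta}$ of size $|T|$ that has $U_0(\pi_{T,\theta})=\Delta|T|$ and makes no mistakes in the modules of $T$.

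*Linear rules.* Give each module its own $2^{b-1}\le p/K$ coordinates, indexed by the sets $J\subseteq\{2,\dots,b\}$. Its points are zero in all other coordinates. In the module's own coordinates:

- the two known points equal $3$ throughout and $-3$ throughout, with weights $g$ and $-g$;
- $u_{i1}$ equals $1$ throughout;
- for $j\ge2$, coordinate $J$ of $u_{ij}$ is $2$ if $j\in J$ and $-2$ otherwise.

Let $S(\pi)$ be the set of modules in which $\pi$ uses a coordinate. Each such module contributes at most $g$ to $W_0(\pi)$. In any other module the two known points receive the same action and contribute zero. This proves (i).

For (ii), use cutoff $1$. For each $i\in T$, use the coordinate $J=\{j\ge2:\theta_{ij}=1\}$, with coefficient $2$ if $\theta_{i1}=1$ and coefficient $1$ otherwise.

*Trees.* The known points are $x_i=(i,\dots,i)$ for $i=0,\dots,K$. Their weights are $2g(-1)^i$ for $0<i<K$ and $g(-1)^i$ for $i\in\{0,K\}$. Therefore

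$$W_0(\pi)=g\sum_{i=1}^K(-1)^i\{\pi(x_i)-\pi(x_{i-1})\}.$$

A tree with $k$ splits changes its action at most $k$ times along the diagonal. So (i) holds with $S(\pi)=\{1,\dots,\min(|\pi|,K)\}$.

Index $2^{b-1}\le p$ of the coordinates by the sets $J\subseteq\{2,\dots,b\}$. For $j\ge2$, coordinate $J$ of $u_{ij}$ is $i-1/4$ if $j\in J$ and $i-3/4$ otherwise. All other coordinates of points in module $i$, including every coordinate of $u_{i1}$, equal $i-1/2$.

Consider a split on coordinate $J$ at $i-3/8$ or at $i-5/8$. Within module $i$, it sends right the points indexed by $J$ or by $J\cup\{1\}$, respectively. Any subset of the module can be obtained in this way. The split also sends $x_0,\dots,x_{i-1}$ and all earlier modules left, and it sends $x_i,\dots,x_K$ and all later modules right.

For $T=\{1,\dots,k\}$, chain one such split for each module of $T$. Number the leaves $0,\dots,k$ from left to right, and treat the even leaves. The displayed formula gives $W_0=gk$. Each point of module $i\le k$ can be placed in leaf $i-1$ or leaf $i$, and these leaves take opposite actions. This proves (ii).

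By (3), (i), and (ii), the policy $\pi_{\{1,\dots,K\},\theta}$ is optimal under $P_\theta$. Hence $P_\theta\in\mathcal P_K$, and every policy satisfies

$$U_\theta^*-U_\theta(\pi)\ge\Delta\,(K-|S(\pi)|)+hM_\theta(\pi).\tag{4}$$

From now on $\theta$ is uniformly distributed. It suffices to bound the average regret.

**Step 2: part (a).** Take $\Delta=0$ and $\delta=\frac12\min\{1,\sqrt{N/n}\}$. If two sign vectors differ in one entry, the Kullback–Leibler divergence between their sample laws is

$$\frac n{2N}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}{2N}\le\frac38.$$

By Pinsker's inequality their total variation distance is below $1/2$. Each uncertain point is therefore a mistake with probability at least $1/4$. By (4), average regret is at least $hN/4=\delta/8$. Since $N\ge KL/2$, part (a) follows.

**Step 3: part (b).** If $K/r<24/(1-\alpha)$, the claim follows from (a). Otherwise $r\le K/16$ and $N\ge24/(1-\alpha)$. Take

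$$\delta=\frac{\sqrt{1-\alpha}}4\min\left\{\frac rK,\sqrt{\frac Nn}\right\},\qquad\Delta=\frac\delta{64r}.$$

These values satisfy the restrictions in step 1. For small enough $c$, the tolerance satisfies $\eta\le\delta/32$.

We first show that $\hat\pi$ usually makes many mistakes. Let $\mathbb P$ be the joint law of $\theta$, the sample, and $\hat\pi$. Let $\mathbb Q$ be the corresponding law when the sample comes from $P_0$, independently of $\theta$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\delta^2/2$.

Under $\mathbb Q$, the count $M_\theta(\hat\pi)$ is binomial with parameters $N$ and $1/2$. By Hoeffding's inequality, the event $F=\{M_\theta(\hat\pi)<N/4\}$ has $\mathbb Q(F)\le e^{-N/8}$. Data processing gives $\mathbb P(F)\log(1/\mathbb Q(F))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Hence

$$\mathbb P(F)\le\frac{4n\delta^2+6}N\le\frac{1-\alpha}2.\tag{5}$$

Now suppose that $F$ does not occur and that $s=|S(\hat\pi)|\ge15K/16$. Let $T$ consist of the first $s-r$ elements of $S(\hat\pi)$. The policy $\pi_{T,\theta}$ has size at most $|\hat\pi|-r$, so it is a rival. It makes at most $b(K-s+r)\le N/8$ mistakes. By (3), (i), and (ii),

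$$U_\theta(\pi_{T,\theta})-U_\theta(\hat\pi)\ge-r\Delta+h\left(\frac N4-\frac N8\right)=\frac{3\delta}{64}>\eta.$$

Validity implies that this case has probability at most $\alpha$. Together with (5), this gives $\mathbb P(s<15K/16)\ge(1-\alpha)/2$. By (4), average regret is at least

$$\frac{1-\alpha}2\cdot\frac{K\Delta}{16}=\frac{(1-\alpha)^{3/2}}{8192}\min\left\{1,\frac Kr\sqrt{\frac Nn}\right\}.$$

This proves (b).

**Step 4: part (c).** Repeat steps 1 and 3 for linear rules with $b=1$ and $r=1$, so that $N=K$. Each module now owns a single coordinate. The variables of $\pi_{T,\theta}$ are therefore a proper subset of those of $\hat\pi$, and it is a refit rival. ∎

### A.2 Proof for theorem 5.2

Put $g=\lambda+\Delta\le1/(16K)$ and $\varepsilon=16\Delta\le1/2$. Let $e_i$ be the $i$th coordinate vector. For $\sigma\in\{-1,0,1\}$, define the population $P_\sigma$ as follows.

| Point | Mass | Weight |
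|---|---|---|
| $a_i=2e_i$, for $1\le i\le K$ | $1/(8K)$ | $g$ |
| $b_i=e_i$, for $1\le i\le K$ | $1/(4K)$ | $-2g$ |
| $d_i=4e_i-8e_{i-1}$, for $2\le i\le K$ | $1/(8K)$ | $-g$ |
| $z=-\sum_{i=1}^K(-9)^ie_i$ | $1/4$ | $\sigma\varepsilon/4$ |
| the origin | the remainder, at least $1/4$ | $-Kg$ |

The point $z$ encodes the ODD-MAX-BIT function of Beigel (1994). Only $K$ coordinates vary, so all three populations lie in $\mathcal P_K$. Write $U_\sigma$ for utility under $P_\sigma$.

The rule $\mathbb 1\{x_1+\dots+x_K>1\}$ has $U_0=K\Delta$. A rule with cutoff $t<0$ treats the origin and so has $U_0\le0$.

**Lemma A.1** *If $U_0(\pi)>0$, then $\pi$ has a deletion rival $\pi'$ with $\pi'(z)\ne\pi(z)$ and $U_0(\pi')\ge U_0(\pi)-\Delta$.*

*Proof.* The cutoff satisfies $t\ge0$. Delete terms one at a time for as long as this can be done without lowering $U_0$. Call the result $\bar\pi$, with coefficients $\beta$. The empty rule has $U_0=0$, so $\beta\ne0$. Every further single deletion strictly lowers $U_0$. In particular, $\beta_i=0$ for $i>K$.

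*No coefficient is negative.* Otherwise, delete the negative coefficient with the smallest index $i$. The points $a_i$ and $b_i$ remain untreated. The point $d_i$, if present, has new score $-8\beta_{i-1}\le0$ and is untreated. The score of $d_{i+1}$, if present, decreases. Thus $U_0$ does not fall, a contradiction.

*No coefficient exceeds $t$.* If $\beta_i>t$, deleting it withdraws treatment from both $a_i$ and $b_i$, which gains $g$. The score of $d_i$ decreases, and the loss at $d_{i+1}$ is at most $g$. Again $U_0$ does not fall.

Thus $0\le\beta_i\le t$ for all $i$, and $t>0$. Let $k$ be the largest index with $\beta_k\ne0$. Deleting term $k$ lowers $U_0$ by

$$g\{\bar\pi(a_k)-\bar\pi(d_k)\}-\lambda,$$

where we read $\bar\pi(d_1)$ as $0$. This quantity is positive, so $a_k$ is treated, $d_k$ is not, and the loss is exactly $\Delta$. It follows that $\beta_k>t/2$. If $k\ge2$, it also follows that $\beta_{k-1}\ge(4\beta_k-t)/8>t/8$.

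Consider any rule with coefficients in $[0,t]$ whose last nonzero coefficient, at index $j\le K$, exceeds $t/8$. Then

$$\beta_j|z_j|>\frac{9^jt}8>t\sum_{i=0}^{j-1}9^i\ge t+\sum_{i<j}\beta_i|z_i|.$$

Such a rule treats $z$ exactly when $j$ is odd. The same conclusion holds for the empty rule, with $j=0$.

Deleting term $k$ from $\bar\pi$ therefore reverses the action at $z$. Both $\bar\pi$ and this shorter rule have $U_0\ge U_0(\pi)-\Delta$. One of them differs from $\pi$ at $z$, and that one is the required rival. ∎

Let $F_0$ be the event that $U_0(\hat\pi)>0$ and $\hat\pi(z)=0$. Let $F_1$ be the event that $U_0(\hat\pi)>0$ and $\hat\pi(z)=1$.

On $F_0$, the rival from the lemma beats $\hat\pi$ under $P_1$ by at least $\varepsilon/4-\Delta=3\Delta$. On $F_1$, the same holds under $P_{-1}$. Validity gives $\Pr_1(F_0)\le\alpha$ and $\Pr_{-1}(F_1)\le\alpha$.

For $\sigma=\pm1$, the likelihood ratio of the samples satisfies

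$$E_\sigma\left[\left(\frac{dP_0^n}{dP_\sigma^n}\right)^2\right]=\left(1+\frac{\varepsilon^2}{4(1-\varepsilon^2)}\right)^n\le e^{n\varepsilon^2/3}\le\alpha^{-1/12}.$$

By the Cauchy–Schwarz inequality, each of $F_0$ and $F_1$ has probability at most $\alpha^{11/24}\le8^{-11/24}<2/5$ under $P_0$. Hence $U_0(\hat\pi)\le0$ with probability at least $1/5$ under $P_0$. The regret there is at least $K\Delta/5$. ∎

### A.3 Proof for theorem 5.3

**Part (a).** The penalty is nondecreasing, and $\mathrm{pen}(k)-\mathrm{pen}(k-r)=2\rho_k$ for $k\ge r$. Write $\hat k=|\hat\pi|$. Every rival $\pi'$ therefore satisfies $U_n(\hat\pi)-U_n(\pi')\ge2\rho_{\hat k}$. On the event $Z=0$, both estimation errors are at most $\rho_{\hat k}$, so $U(\hat\pi)\ge U(\pi')$. By (2), this event has probability at least $1-\alpha$.

The regret bound follows the usual argument of Bartlett, Boucheron, and Lugosi (2002). For every fixed $\pi\in\Pi_k$,

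$$U(\hat\pi)\ge U_n(\hat\pi)-\mathrm{pen}(\hat k)-Z\ge U_n(\pi)-\mathrm{pen}(k)-Z.$$

Take expectations and optimize over $\pi$ and $k$. We also record that

$$\mathrm{pen}(K)\le2(1+K/r)\rho_K\le C_\alpha(K/r)\sqrt{KL/n}\qquad(1\le r\le K).\tag{6}$$

**Part (b).** By (1), the pilot rule has regret $O(\sqrt{KL/n})$ on $\mathcal P_K$. Condition on the first subsample. Every refit rival of the final output is a size-1 rival among the rules on $\tilde S$, so validity follows from (a).

Apply (a) and (6) with both the dimension and the size equal to $|\tilde S|\le K$. The further expected loss is at most $C_\alpha K^{3/2}/\sqrt m$. If $\tilde S$ is empty, the same bound follows from (a) with $k=0$.

**Part (c).** Condition on the first subsample, and abbreviate $U(\tilde\pi_S)$ to $U(S)$. Let $\hat q$ be the distribution in Algorithm 2 and $\hat S$ the set drawn. Define $q(S)\propto\exp\{\gamma U(S)-2\ell|S|\}$ and $\xi_S=U_m(\tilde\pi_S)-U(S)$. By Jensen's inequality,

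$$\hat q(S)=\frac{q(S)e^{\gamma\xi_S}}{\sum_Tq(T)e^{\gamma\xi_T}}\le q(S)\exp\Big\{\gamma\Big(\xi_S-\sum_Tq(T)\xi_T\Big)\Big\}.$$

The quantity in parentheses is a centered average of $m$ independent copies of $\Gamma\{\tilde\pi_S(X)-\sum_Tq(T)\tilde\pi_T(X)\}$, which lies in $[-1,1]$. Hoeffding's lemma gives

$$\Pr(\hat S=S)=E\hat q(S)\le q(S)e^{\gamma^2/(2m)}=e^\ell q(S).\tag{7}$$

Call $S$ *bad* if $U(T)\ge U(S)$ for some $T\subsetneq S$. For such a pair, $q(S)\le q(T)e^{-2\ell|S\setminus T|}$. Summing over $T$ and over the nonempty set $S\setminus T$ gives

$$q(\text{bad})\le(1+e^{-2\ell})^K-1\le2Ke^{-2\ell},$$

where we used $Ke^{-2\ell}\le1$. By (7), the output is bad with probability at most $2Ke^{-\ell}=\alpha$.

If $U(\tilde S)-U(S)\ge x$, then $q(S)\le q(S)/q(\tilde S)\le e^{2\ell K-\gamma x}$. There are at most $2^K$ subsets, and $\ell\ge\log2$. So (7) gives

$$\Pr\{U(\tilde S)-U(\hat S)\ge x\}\le e^{4\ell K-\gamma x}.$$

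Integrating, the expected loss relative to the pilot is at most $(4\ell K+1)/\gamma\le6K\sqrt{\ell/(2m)}$. Adding the pilot's regret completes the proof. ∎

### A.4 Proofs for the corollaries

**Corollary 1.** The upper bounds follow from (1), (6), and theorem 5.3, together with the option of treating nobody. The lower bounds follow from theorems 5.1 and 5.2. For the refit and deletion standards, we combine the specific bound with theorem 5.1(a), since the larger of two numbers is at least half their sum.

**Corollary 2.** Fix any $\alpha\in(0,1)$. The ratio of $\min\{1,K\sqrt{KL/n}\}$ to $\sqrt{KL/n}$ tends to infinity. By theorem 5.1(b), the procedures are eventually not $(\alpha,0)$-valid for the size-1 standard. The displayed supremum therefore eventually exceeds $\alpha$.

**Corollary 3.** For (a), every population lies in $\mathcal P_{\lfloor1/\lambda\rfloor}$. The upper bounds follow from (1), (6), and theorem 5.3(a), none of which uses assumption 2, or from treating nobody. For the lower bounds, apply theorem 5.1 with $K=\lfloor1/(32\lambda)\rfloor$.

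For (b), the same upper bounds have orders $k^{-\nu}+\sqrt{k/n}$ and $k^{-\nu}+k^{3/2}/\sqrt n$. Optimizing over $k$ gives the stated rates.

For the lower bounds we use the populations of appendix A.1. Their approximation error is zero for $k\ge K$. By (3), it is at most $K\Delta+\delta/2$ for every $k$. They therefore belong to the class whenever $K\Delta+\delta/2\le K^{-\nu}$.

In step 2 this quantity is at most $\sqrt{Kb/n}$, so we take $K=\lfloor(n/b)^{1/(2\nu+1)}\rfloor$. In step 3, with $r=1$, it is at most $K\sqrt{Kb/n}$, so we take $K=\lfloor(n/b)^{1/(2\nu+3)}\rfloor$. For large $n$, the main case of step 3 applies, and it uses validity only at the populations $P_\theta$. The two steps give the two stated lower bounds. ∎
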